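# A Source Coding Theorem for Echo State Networks at the Critical Point

Claude

*Autonomous unpublished manuscript*

A tanh network has the echo state property for every input as long as the largest singular value of its recurrent connectivity does not exceed 1. This paper determines how much of its input such a network can remember. Consider $n$ neurons with Gaussian noise of size $\varepsilon\ll 1/n$, driven by a stationary ergodic source of entropy rate $h>0$. The largest number of past symbols that can be read from the state with a vanishing fraction of errors is

$$(1+o(1))\,\frac{n}{h}\,\log\frac{1}{n\varepsilon}.$$

The upper limit holds for all weights and all readouts, and it is a consequence of power law forgetting. It is attained by networks with orthogonal connectivity that are built without any knowledge of the source. This universality is impossible unless the connectivity is within $o(1/n)$ of the critical point. The lossy version of the result, its dependence on the transfer function, and the order of the memory for stronger noise are also obtained.

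## Notations in formulas

| Symbol | Meaning |
|---|---|
| $n$, $\varepsilon$ | number of neurons, noise level |
| $b=\log\frac1{n\varepsilon}$ | usable information per neuron (all logarithms are natural) |
| $W$, $s_{\max}$ | recurrent matrix, its largest singular value |
| $\theta$, $\theta^j$ | transfer function, its $j$-fold composition |
| $u_t\in A$, $k$ | input symbol, size of the alphabet $A$ |
| $x_t$, $x_t^i$ | reservoir state, state of neuron $i$ |
| $H_t$, $h$ | entropy of $t$ consecutive inputs, entropy rate |
| $I$, $\mathrm{KL}$ | mutual information, relative entropy |
| $D$, $R(D)$ | permitted fraction of errors, rate distortion function |
| $M_D(n,\varepsilon)$ | optimal memory length |
| $B$, $N=B^2$, $K=B^3$, $\alpha=1-1/B$ | design parameters |
| $\mu_t$, $\ell_t$, $\varphi_t$ | message at time $t$, its length, its cost |
| $C_B$, $c_B$ | positive constants that depend only on $B$, $A$ and $D$ |

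## 1 Introduction

An echo state network (ESN, [1]) can only use those parts of the input history that are still represented in its state. The usual guarantee for the echo state property (ESP) is $s_{\max}<1$, and it imposes a forgetting time that has nothing to do with the input. Mayer [2] proved that tanh networks keep the ESP at the critical point $s_{\max}=1$, where forgetting can slow down to a power law. His purpose, there and in [3], was *memory compression*. Predictable input should take up little room in the reservoir, so that a longer history fits in. The closing section of [2] names this as the ultimate target, and notes that the reservoir counterparts of classical compression methods were not known.

So, how long an input history fits into a network with $s_{\max}\le1$? And can one network reach that length for all input statistics?

Most results on reservoir memory measure something else. Jaeger's memory capacity [4] and its extension to dependent inputs [5] concern linear readouts. Noisy linear networks are analyzed in [6, 7], the latter by means of Fisher information. For sparse or low rank inputs, compressed sensing shows that linear networks can hold more inputs than they have neurons [8, 9]. Toyoizumi [10] obtained a memory lifetime of order $n/\log n$ at fixed noise, using saturating neurons with gain above 1. A memory limit with matching scaling has recently been given for noisy quantum reservoirs [11]. The closest work is that of Frady, Kleyko and Sommer [12]. They estimate the Shannon information that particular readouts retrieve from orthogonal networks, including tanh networks, for independent random symbols. None of these works gives the optimum over all networks with $s_{\max}\le1$, or a memory that is optimal for an unknown ergodic source.

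The present paper answers both questions. Each neuron holds $b=\log(1/(n\varepsilon))$ nats to leading order, and a critical network can fill this room with an optimally compressed history of any stationary ergodic source.

Sect. 2 defines the model and the memory length. Sect. 3 constructs the compressing reservoir, starting from a single neuron. Sect. 4 turns power law forgetting into a bound on the stored information. The theorem and its proof are in sect. 5. Several technical steps are placed in the appendix.

## 2 Motivation

A real number can hold an infinite history, so the question needs a limit on precision. In [2] this limit is the word length of the computer. Here it is set by noise. The **noisy ESN** is

$$x_t=\theta\big(Wx_{t-1}+w^{in}u_t+c+\varepsilon\xi_t\big),\qquad s_{\max}\le1,\quad 0<\varepsilon\le1. \tag{1}$$

The input weights $w^{in}$ and the biases $c$ are arbitrary vectors in $\mathbb R^n$. The $\xi_t$ are independent standard Gaussian vectors, independent of the input. Except in sect. 5.1, $\theta=\tanh$. The word **critical** refers to the connectivity, that is, to $s_{\max}=1$.

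By the ESP (cf. Lemma 4), each sequence of inputs and noise determines exactly one solution of eq. 1 on the whole time axis. Its value $x_t$ depends only on the times up to $t$. This solution is meant unless an initial state is named.

The **source** $(u_t)_{t\in\mathbb Z}$ is a stationary ergodic process in a finite alphabet $A\subset[-1,1]$ with $k\ge2$ letters.

**Definition.** A network **recalls $L$ inputs with error $D$** if there is a measurable readout $x_0\mapsto(\hat u_{-L+1},\dots,\hat u_0)\in A^L$ with

$$\frac1L\sum_{-L<t\le0}P(\hat u_t\ne u_t)\le D .$$

The largest such $L$ among all networks of eq. 1 is denoted by $M_D(n,\varepsilon)$.

The **rate distortion function** $R(D)$ is the infimum of $\frac1L I(u_1,\dots,u_L;\hat u_1,\dots,\hat u_L)$ over all $L$ and all joint laws with error at most $D$. It is continuous and non-increasing, and $R(0)=h$ [13]. By the data processing inequality, recalling $L$ inputs with error $D$ requires

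$$L\,R(D)\le I(u;x_0). \tag{2}$$

One result from universal coding is used.

**Universal block codes** (Ornstein and Shields [14]). *For every $D\ge0$ there are maps $\psi_\ell:A^\ell\to A^\ell$ that change at most $D\ell$ letters of any word, and probability distributions $Q_\ell$ on $A^\ell$, such that for every stationary ergodic source, almost surely,*

$$\limsup_{\ell\to\infty}\;-\frac1\ell\log Q_\ell\big(\psi_\ell(u_1,\dots,u_\ell)\big)\le R(D). \tag{3}$$

Here code lengths have been expressed as probabilities by Kraft's inequality. After averaging $Q_\ell$ with the uniform distribution, one may assume $Q_\ell\ge\frac12k^{-\ell}$.

Such a code cannot simply be run inside a network. The ESP excludes an autonomous clock that would mark the ends of blocks or point to a free memory cell. Also, $s_{\max}\le1$ excludes the amplification by which a digital memory removes noise. The next section deals with both obstacles.

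## 3 Critical reservoirs that compress their input

Fix $D\ge0$ and an integer $B\ge2$. The data will be stored in a ring of $m$ neurons, where $m>\max(N,4B)$. The signals in the ring lie in $[0,a]$, with

$$a=(Bm)^{-1/2}.$$

The derivative $\theta'$ is even, decreases from 1 to 0 on $[0,\infty)$, and satisfies

$$\theta'(y)\ge e^{-y^2},\qquad |(\log\theta')'(y)|\le2. \tag{4}$$

### 3.1 A single neuron as an arithmetic coder

A neuron with bias $\beta$ multiplies a small signal by $\theta'(\beta)$. The value $\beta=0$, where this factor is 1, is the epi-critical point of [2]. The principle of the construction is to move the neuron away from that point until **the slope equals the probability of the current message**.

Let $\pi$ be a probability distribution on a finite set of messages, with $0<\pi(v)<1$ for each message $v$. Define $\beta_v>0$ by

$$\theta'(\beta_v)=\pi(v).$$

Divide $[0,a]$ into consecutive intervals of lengths $a\pi(v)$, with left ends $o_v$, and put

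$$G_v(y)=o_v+\alpha\big[\theta(\beta_v+\alpha y)-\theta(\beta_v)\big].$$

By eq. 4, on $[0,a]$ one has

$$\alpha^2e^{-2a}\pi(v)\le G_v'\le\alpha^2\pi(v). \tag{5}$$

Thus $G_v$ maps $[0,a]$ into the interval that belongs to $v$. The images for different messages are at least $a\pi_{\min}/B$ apart, where $\pi_{\min}=\min_v\pi(v)$.

This is one step of arithmetic coding [15]. It is known that contractive networks represent histories by nested sets [16]. The bias adjusts the sizes of these sets to the probabilities.

### 3.2 From the input to messages, without a clock

The input itself can decide where blocks end, as in content-defined chunking of files [17]. Draw a table $\chi:A^K\to\{0,1\}$ whose entries are independent and equal to 1 with probability $1/B$. It is drawn once, independently of source and noise, and it is the only random part of the design.

A time $t$ is a **marker** if $\chi(u_{t-K+1},\dots,u_t)=1$. If $t$ is a marker and the preceding marker is $t-\ell$ with $\ell\le N$, set

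$$\ell_t=\ell,\qquad \mu_t=\psi_\ell(u_{t-\ell+1},\dots,u_t).$$

Otherwise $\ell_t=0$, and $\mu_t$ is the empty message $*$. The blocks $(t-\ell_t,t]$ are disjoint, and $\mu_t$ depends only on the last $K+N$ inputs. The probabilities and costs of the messages are

$$\pi(*)=\alpha,\qquad \pi(v)=\frac{Q_\ell(v)}{BN}\quad(v\in A^\ell,\ 1\le\ell\le N),\qquad \varphi_t=-\log\pi(\mu_t).$$

A signal that travels around the ring receives every $m$-th message. The load therefore has to be evenly spread over arithmetic progressions. Ergodicity alone does not give this, since the source may have periodic components. The random table does.

**Lemma 1.** *Let $R=R(D)>0$. As $B\to\infty$,*

$$E(\varphi_t-R\ell_t)_+\to0,\qquad E\Big|\frac1J\sum_{j=0}^{J-1}\ell_{t-jm}-1\Big|\to0,$$

*uniformly in $t$, $m>N$ and $J\ge B^5$. The expectations are over the source and the table.*

The proof is in app. A.

### 3.3 How the single neuron can be extended to a ring

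Consider a cycle reservoir [18] in which two neurons receive a drive:

$$
\begin{aligned}
x^1_t&=\theta\big(\alpha x^m_{t-1}+f_{1,t}+\varepsilon\xi^1_t\big), & f_{1,t}&=\beta_{\mu_{t-2}},\\
x^2_t&=\theta\big(\alpha x^1_{t-1}+f_{2,t}+\varepsilon\xi^2_t\big), & f_{2,t}&=o_{\mu_{t-3}}-\alpha\,\theta(\beta_{\mu_{t-3}}),\\
x^i_t&=\theta\big(x^{i-1}_{t-1}+\varepsilon\xi^i_t\big), & 3&\le i\le m .
\end{aligned}\tag{6}
$$

The drives are supplied by a feedforward group of further neurons, called the front end.

**Lemma 2.** *There is a front end of $n_B$ tanh neurons, where $n_B$ depends only on $B$, $A$ and $D$, with the following properties.*

- *Without noise it delivers exactly $f_{1,t}$ and $f_{2,t}$.*
- *With noise, the root mean square error of both drives is at most $C_B\varepsilon$.*
- *The matrix of all connections that start at its neurons has norm at most $1/B$.*

The proof is in app. B.

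Without noise, the state of neuron $i\in\{2,\dots,m\}$ at time 0 is

$$X_i(v)=\theta^{i-1}\circ G_{v_0}\circ\theta^{m-1}\circ G_{v_1}\circ\theta^{m-1}\circ\cdots,\qquad v_j=\mu_{-i-1-jm}. \tag{7}$$

All these maps send $[0,a]$ into itself, and each $G_v$ is a strict contraction. So the infinite composition defines a single point for every message sequence $v=(v_0,v_1,\dots)$, and this point depends continuously on $v$. Put

$$\Phi_j(v)=\sum_{l<j}\Big(\log\frac1{\pi(v_l)}+\frac6B\Big).$$

**Lemma 3.** *(a) If two message sequences $v,v'$ first differ at index $j$, then*

$$|X_i(v)-X_i(v')|\ge c_B\,m^{-1/2}e^{-\Phi_j(v)}. \tag{8}$$

*(b) In the noisy network, with $v$ as in eq. 7,*

$$E\,|x_0^i-X_i(v)|^2\le C_B\,m\,\varepsilon^2. \tag{9}$$

**Proof.** (a) The outputs of $G_{v_j}$ and $G_{v'_j}$ differ by at least $a\pi_{\min}/B$. Afterwards the same maps are applied to both. By eq. 4, up to $m$ applications of $\theta$ have slope at least $e^{-ma^2}=e^{-1/B}$ on $[0,a]$. Since $\alpha\ge e^{-2/B}$ and $2a\le1/B$, eq. 5 shows that $G_{v_l}\circ\theta^{m-1}$ has slope at least $\pi(v_l)e^{-6/B}$. Multiplying the slopes gives eq. 8 with $c_B=e^{-1}\pi_{\min}B^{-3/2}$.

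(b) Let $e_i$ be the root mean square difference between the noisy and the noiseless state of neuron $i$. It is finite and, by stationarity, independent of time. The function $\theta$ is 1-Lipschitz, and fresh noise is centered and independent of the past. Hence

$$e_1\le\alpha e_m+C_B\varepsilon,\qquad e_2\le\alpha e_1+C_B\varepsilon,\qquad e_i^2\le e_{i-1}^2+\varepsilon^2\quad(i\ge3).$$

So $e_m\le\alpha^2e_m+(2C_B+\sqrt m)\varepsilon$, which gives $e_m\le B(2C_B+\sqrt m)\varepsilon$. The same inequalities then bound all other $e_i$. QED.

### 3.4 Orthogonal matrices

Let $W_0$ be the recurrent matrix of ring and front end together. The $m-2$ unit weights of eq. 6 are alone in their rows and columns. The rest of the matrix has norm at most $\alpha+1/B=1$. Thus its singular value decomposition has the form

$$W_0=U\,\mathrm{diag}(\mathbf 1_{m-2},\Sigma)\,V^T,$$

where $\Sigma$ is diagonal of size $n_B+2$ with entries in $[0,1]$. With $\Gamma=(\mathbf 1-\Sigma^2)^{1/2}$, the standard dilation

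$$W=\begin{pmatrix}U&0\\0&\mathbf 1\end{pmatrix}\begin{pmatrix}\mathbf 1&0&0\\0&\Sigma&\Gamma\\0&\Gamma&-\Sigma\end{pmatrix}\begin{pmatrix}V^T&0\\0&\mathbf 1\end{pmatrix}$$

is orthogonal and has $W_0$ as its upper left block. The total number of neurons is

$$n=m+2n_B+2. \tag{10}$$

Give the new neurons no input and a large bias $\Theta$. Subtract from the biases of the old neurons what the new ones would contribute if they were all equal to 1. The old neurons then follow their former dynamics, up to a disturbance in each step whose root mean square norm $\delta(\Theta)$ tends to 0 as $\Theta\to\infty$.

Compare both systems with an undisturbed run that starts from the disturbed state at time $-t$. The update does not expand distances, and Lemma 4(a) below applies. So the old neurons change at time 0 by at most $t\delta(\Theta)+\sqrt{6n/t}$ in root mean square norm. Choosing first $t$ and then $\Theta$ makes this smaller than $\varepsilon$, independently of the source. Therefore **eq. 9 also holds for the orthogonal network**.

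## 4 Memory limit from weak contraction

In this section the network of eq. 1 is arbitrary. The first ingredient is the power law of [2], here with a constant per neuron that does not depend on $n$.

**Lemma 4.** *Let $x_t,y_t$ be two runs from time 0 with the same input and noise.*

*(a) For all $t\ge1$ one has $\|x_t-y_t\|^2\le6n/t$.*

*(b) If initial states and input are independent of the subsequent noise, then*

$$E\|x_{t+1}-y_{t+1}\|^2\le\kappa\,E\|x_t-y_t\|^2,\qquad \kappa=s_{\max}^2\,e^{-\varepsilon^2/14}.$$

The proof is in app. C.

The second ingredient says that $T$ steps of noise hide differences below $\varepsilon\sqrt T$. It is known as privacy amplification by iteration [19], and the short proof is included.

**Lemma 5.** *Fix $T$ inputs, and let $P_x$ be the law of the state after these $T$ steps, starting from $x\in\mathbb R^n$. Then*

$$\mathrm{KL}(P_x\,\|\,P_y)\le\frac{\|x-y\|^2}{2T\varepsilon^2}.$$

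**Proof.** Let $d=\|x-y\|$. Run $x_t$ from $x$ with noise $\xi_t$, and run $y_t$ from $y$ with noise $\xi_t+z_t/\varepsilon$. Here $z_t$ is the vector $W(x_{t-1}-y_{t-1})$, shortened to length $d/T$ if it is longer. Then

$$\|x_t-y_t\|\le\big(\|x_{t-1}-y_{t-1}\|-d/T\big)_+,$$

so $y_T=x_T$. Each $z_t$ is determined by the earlier shifted noise vectors. By the chain rule, the relative entropy of the shifted noise sequence with respect to the standard one is at most $T(d/T)^2/(2\varepsilon^2)$. Running the network from $y$ maps these two laws to $P_x$ and $P_y$, and this cannot increase relative entropy. QED.

**Proposition.** *For all integers $T\ge1$ and $S\ge0$,*

$$I(u;x_0)\le H_{2T+S}+\frac n2\min\{\rho,\;1+\log(1+\rho)\},\qquad \rho=\frac{6\kappa^S}{(T\varepsilon)^2}. \tag{11}$$

**Proof.** Put $t=2T+S$. Let $Z$ consist of the inputs at the times in $(-t,0]$ and the noise at the times in $(-t,-T]$. These inputs have entropy $H_t$, and the noise is independent of $u$. Given $Z$ and $x_{-T}$, the state $x_0$ depends only on the last $T$ noise vectors. Hence

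$$I(u;x_0)\le H_t+I(u;x_0\mid Z)\le H_t+I(x_{-T};x_0\mid Z).$$

Start a second run at $y_{-t}=0$, with the same input and noise. Then $y_{-T}$ is a function of $Z$. Lemma 4(a) for $T$ steps, followed by Lemma 4(b) for $S$ steps, gives

$$E\|x_{-T}-y_{-T}\|^2\le\frac{6n\kappa^S}{T}=nT\varepsilon^2\rho. \tag{12}$$

A conditional mutual information is at most the mean relative entropy with respect to any reference law that depends only on the condition. So Lemma 5 yields

$$I(x_{-T};x_0\mid Z)\le E\,\mathrm{KL}(P_{x_{-T}}\|P_{y_{-T}})\le\frac{n\rho}2 .$$

For the second bound, let $Y=x_{-T}+\varepsilon\sqrt T\,\zeta$, where $\zeta$ is a new independent standard Gaussian vector. Then

$$I(x_{-T};x_0\mid Z)\le I(x_{-T};Y\mid Z)+I(x_{-T};x_0\mid Y,Z).$$

By eq. 12 and the capacity of the Gaussian channel, the first term is at most $\frac n2\log(1+\rho)$. By Lemma 5, the second is at most $E\,\mathrm{KL}(P_{x_{-T}}\|P_Y)\le n/2$. QED.

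## 5 Source coding theorem for a critical ESN

All limits are taken for $n\to\infty$ and $n\varepsilon\to0$, at any relative speed.

**Theorem 1.** *Fix the alphabet $A$ and $D\ge0$, and let $b=\log(1/(n\varepsilon))$.*

*(a) **Limit.** If $n\varepsilon\le1$, every network with $s_{\max}\le1$ satisfies*

$$I(u;x_0)\le n\,(b+2\log k+2).$$

*So for a source with $R(D)>0$ it recalls at most $(1+o(1))\,nb/R(D)$ inputs with error $D+o(1)$.*

*(b) **Universal attainment.** There are random networks with orthogonal $W$, together with readouts, whose law depends only on $A$, $D$, $n$ and $\varepsilon$, with the following property. For every stationary ergodic source with $R(D)>0$ and every $\gamma\in(0,1)$, they recall $\lfloor\gamma\,nb/R(D)\rfloor$ inputs with error $D+o(1)$, on average over the network.*

*(c) **Need for criticality.** If $s_{\max}\le1-\sigma/n$ for a fixed $\sigma>0$, and $h>0$, then at most $(1+o(1))\,nb/\sigma$ inputs can be recalled with error $o(1)$. Such networks miss the limit $nb/h$ for every source with $0<h<\sigma$.*

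*In particular, if $D>0$ and $R(D)>0$, then*

$$M_D(n,\varepsilon)=(1+o(1))\,\frac{n}{R(D)}\,\log\frac1{n\varepsilon}. \tag{13}$$

**Summary of the proof.** Parts (a) and (c) follow from eq. 11. For part (b) one uses the ring of sect. 3. Its signals have range about $n^{-1/2}$ and collect noise of size about $\varepsilon\sqrt n$. So the messages in one neuron can be read until their total cost is nearly $b$. By Lemma 1, almost every neuron spends about $R(D)$ per turn of the ring. Hence about $b/R(D)$ turns can be read.

**Proof.** *(a)* Take $T=n$ and $S=0$ in eq. 11. Then $H_{2n}\le2n\log k$ and $1+\rho\le7e^{2b}$. Since $1+\log7<4$, the bound on $I(u;x_0)$ follows. The statement on recall follows from eq. 2 and the continuity of $R$.

*(c)* Take $T=n$ and $S=\lceil nb/\sigma\rceil$. Then $\kappa^S\le e^{-2b}$ and $\rho\le6$. Thus

$$I(u;x_0)\le H_{2n+S}+3n=(h+o(1))\,\frac{nb}{\sigma}.$$

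Now apply eq. 2, using that $R(D)\to h$ as $D\to0$.

*(b) Choice of the network.* Only finitely many constants depending on $B$ occur in the argument. Let $C_B^*\ge B^3$ be an increasing sequence that bounds $n_B$ and the constant in eq. 14 below. Choose the largest $B$ with $C_B^*\le\sqrt{\min(n,b)}$, and define $m$ by eq. 10. Then

$$B\to\infty,\qquad B^6\le\min(n,b),\qquad m/n\to1.$$

Eventually $m>\max(N,4B)$, and one can take the orthogonal network of sect. 3.4.

*The readout.* For each $i\in\{2,\dots,m\}$, find the message sequence $\hat v$ for which $X_i(\hat v)$ is nearest to $x_0^i$. It exists by compactness, and a tie is resolved towards the smaller value. Accept all messages $\hat v_j$ with $\Phi_j(\hat v)\le\alpha b$. An accepted word of length $\ell$ serves as the guess for the $\ell$ inputs that end at time $-i-1-jm$. Positions with no guess, or with several, get a fixed letter. Neither the network nor the readout refers to the source.

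*The effect of noise.* Let $v$ be the true message sequence of neuron $i$. Call the neuron *quiet* if

$$|x_0^i-X_i(v)|<\tfrac12c_B\,m^{-1/2}e^{-\alpha b}.$$

For a quiet neuron, $|X_i(\hat v)-X_i(v)|<c_Bm^{-1/2}e^{-\alpha b}$. If $\hat v$ and $v$ first differ at index $j$, eq. 8 forces $\Phi_j(\hat v)=\Phi_j(v)>\alpha b$. So the accepted messages are exactly the true messages $v_j$ with $\Phi_j(v)\le\alpha b$. By eq. 9 and Chebyshev's inequality,

$$P(\text{neuron }i\text{ is not quiet})\le C_B\,m^2\varepsilon^2e^{2\alpha b}\le C_B\,e^{-2b/B}. \tag{14}$$

*Counting the recalled inputs.* Now fix a source and $\gamma$. Write

$$R=R(D),\qquad L=\lfloor\gamma nb/R\rfloor,\qquad J=\lfloor L/m\rfloor-1.$$

Then $J/b\to\gamma/R$, and so $J\ge B^5$ eventually. For $2\le i\le m$ and $0\le j<J$, the blocks that end at the times $-i-1-jm$ are disjoint. They lie in $(-L,0]$, because $Jm+N<L$.

Let $\Lambda_i=\sum_{j<J}\ell_{-i-1-jm}$ be the total length of these blocks in neuron $i$. By Lemma 1, $\Lambda_i/J\to1$ in mean. Moreover,

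$$\frac{\Phi_J(v)}J\le R\,\frac{\Lambda_i}J+\frac1J\sum_{j<J}\big(\varphi_{-i-1-jm}-R\,\ell_{-i-1-jm}\big)_++\frac6B ,$$

and by Lemma 1 the right side tends to $R$ in mean. Both limits are uniform in $i$. On the other hand $\alpha b/J\to R/\gamma>R$. So the event $\mathcal E_i=\{\Phi_J(v)\le\alpha b\}$ has probability $1-o(1)$, and

$$E\sum_{i=2}^m\Lambda_i\,1_{\mathcal E_i}\ge(1-o(1))(m-1)J=(1-o(1))L .$$

Consider first the ideal readout, which accepts exactly the true messages with $\Phi_j(v)\le\alpha b$. By the last estimate, its blocks cover on average all but $o(L)$ of the last $L$ positions, and this remains true if only the blocks with $j<J$ are counted. In each block at most a fraction $D$ of the letters is wrong. So its error is at most $D+o(1)$.

The actual readout differs from the ideal one only through neurons that are not quiet. Each neuron has at most $J+2$ message times in $(-L,0]$, and each of these affects at most $N$ positions. By eq. 14 the expected number of additional errors is at most

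$$m(J+2)\,N\,C_B^*\,e^{-2b/B}\le m(J+2)\,b\,e^{-2b^{5/6}}=o(L).$$

This proves (b).

Finally, let $D>0$. Apply (b) with some $D'<D$, and fix a table $\chi$ that does at least as well as the average. The error is eventually below $D$. Letting $\gamma\to1$ and $D'\to D$ gives the lower bound in eq. 13, and (a) gives the upper bound. QED.

### 5.1 Transfer functions

In [2] the shape of the transfer function decides whether the ESP holds at the critical point. It also determines the capacity. Consider

$$\theta_r(y)=y\,(1+|y|^r)^{-1/r},\qquad r\ge2,$$

for which differences decay like $t^{-1/r}$ in the slowest case.

**Corollary.** *For the transfer function $\theta_r$, Theorem 1 holds with $n\varepsilon$ replaced everywhere by $n^{1/2+1/r}\varepsilon$.*

**Proof.** Constants may now depend on $r$. One has $\theta_r(y)^2=f(y^2)$, where $f(q)=q(1+q^{r/2})^{-2/r}$ is concave and increasing and satisfies $f(q)^{-r/2}=q^{-r/2}+1$. The argument of app. C therefore gives $\|x_t-y_t\|^2\le4nt^{-2/r}$. Lemma 4(b) holds trivially with $\kappa=s_{\max}^2$. So eq. 11 holds with $\rho=4\kappa^ST^{-1-2/r}\varepsilon^{-2}$. For $T=n$ this equals $4\kappa^Se^{2b}$, and (a) and (c) follow as before.

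For (b), eq. 4 is replaced by $\theta_r'(y)\ge e^{-2|y|^r}$ and $|(\log\theta_r')'|\le r+1$. Take $a=(2Bm)^{-1/r}$, and enlarge $C_B^*$ so that $(r+1)a\le1/B$. Then eq. 8 holds with $m^{-1/r}$ in place of $m^{-1/2}$, and the definition of a quiet neuron is changed in the same way. Eq. 9 is unchanged, so the final bound of eq. 14 holds with the new $b$. The front end and the saturated neurons only need an odd, strictly increasing, 1-Lipschitz function with limits $\pm1$. QED.

### 5.2 Stronger noise

For tanh, the level $\varepsilon=1/n$ is a true transition.

**Theorem 2.** *Fix a source and $D>0$ with $R(D)>0$. For all sufficiently large $n$ and all $0<\varepsilon\le1$,*

$$
M_D(n,\varepsilon)\asymp
\begin{cases}
n\,\big(1+\log\frac1{n\varepsilon}\big), & \varepsilon\le n^{-1},\\[3pt]
(n/\varepsilon^2)^{1/3}, & n^{-1}\le\varepsilon\le n^{-1/4},\\[3pt]
\varepsilon^{-2}\big(1+\log(n\varepsilon^4)\big), & n^{-1/4}\le\varepsilon\le1,
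\end{cases}
$$

*where $\asymp$ means equality up to factors that depend only on the source and on $D$.*

**Proof.** The upper bounds follow from eqs. 2 and 11, together with $H_t\le t\log k$.

- The first range is covered by Theorem 1(a).
- In the second range take $T=\lceil(n/\varepsilon^2)^{1/3}\rceil$ and $S=0$. Then $n\rho/2\le3T$.
- In the third range take $T=\lceil\varepsilon^{-2}\rceil$ and $S=\lceil14\varepsilon^{-2}\log(n\varepsilon^4)\rceil$. Then $n\rho/2\le3\varepsilon^{-2}$.

When $n$ and $b$ exceed a suitable constant, the lower bound follows from eq. 13. In all other cases it is attained by the layered delay line of app. D. QED.

## 6 Summary, Discussion and Outlook

The memory compression proposed in [2, 3] can be realized with ordinary tanh neurons and an orthogonal recurrent matrix. The same network is asymptotically optimal for every stationary ergodic source of positive entropy. If the entropy rate is halved, the memory length doubles, and no weight has to be changed. The mechanism is a graded form of Mayer's input anticipation. A likely message leaves the coding neuron near its epi-critical point. An unlikely one moves it into saturation, just far enough to make room for that message.

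Power law forgetting is also what limits the memory. Only differences of order $n^{-1/2}$ per neuron survive for $n$ steps, and during that time noise hides differences of order $\varepsilon\sqrt n$. The ratio of these two scales is the quantity $1/(n\varepsilon)$ in Theorem 1. A transfer function that forgets more slowly has a correspondingly larger capacity.

The results have limits. The upper bounds concern $s_{\max}\le1$, and at fixed noise networks with larger gain can do much better [10]. Recall is measured by the fraction of wrong symbols, and an error-free recall of the whole history is not claimed. The optimal networks are designed, their readout is nonlinear, and their front end grows quickly with $B$, so the convergence in Theorem 1(b) is slow.

It remains open whether a learning rule such as that of [3] can approach the limit, and how much of it is accessible to simple readouts. The exact constants in the last two ranges of Theorem 2 are also unknown.

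# Appendix

## A: The load is evenly spread (Lemma 1)

Note that $h\ge R>0$. Write $\omega_s=(u_{s-K+1},\dots,u_s)$. The length $\ell_t$ is determined by the values of $\chi$ on the windows $\omega_s$ with $t-N\le s\le t$. All these windows contain the *core* $(u_{t-K+1},\dots,u_{t-N})$.

**Windows rarely repeat.** Call $t$ *rich* if the observed core has conditional probability at most $e^{-Kh/2}$, given the inputs up to time $t-K$. The negative logarithm of this probability is a sum of $K-N$ consecutive terms $-\log P(u_i\mid u_{i-1},u_{i-2},\dots)$. They form a stationary ergodic sequence with mean $h$. By the ergodic theorem, $t$ is rich with probability $1-o(1)$.

Let $t-N\le s\le t$ and $s'<s$. If $\omega_s=\omega_{s'}$, then $u_i=u_{i-(s-s')}$ at every position $i$ of the core. Applied recursively, this prescribes the core as one particular word that is determined by the inputs up to time $t-K$. Therefore

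$$P(t\text{ is rich and }\omega_s=\omega_{s'})\le e^{-Kh/2}. \tag{15}$$

This bound does not depend on the distance $s-s'$.

Call $t$ *good* if it is rich and its $N+1$ windows are distinct, and *bad* otherwise. This is a property of $u$ alone. By eq. 15, and since $(N+1)^2e^{-Kh/2}\to0$, a time is good with probability $1-o(1)$.

**Bad times carry little length.** If $t$ is good, its $N+1$ marker indicators are independent given $u$. So for $1\le\ell\le N$,

$$P(\ell_t=\ell\mid u)=p_\ell:=B^{-2}(1-1/B)^{\ell-1}.$$

One has $\sum_{\ell\ge1}\ell p_\ell=1$, and $\bar p:=\sum_{\ell\le N}\ell p_\ell\to1$ because $N/B\to\infty$. By stationarity and the disjointness of the blocks,

$$E\ell_t=\sum_{j\ge0}P(\ell_j>j)=P(0\text{ lies in a block})\le1 .$$

Hence

$$E[\ell_t\,1_{t\text{ bad}}]\le1-\bar p\,P(t\text{ good})\to0. \tag{16}$$

**The first claim.** Put

$$\eta_\ell=\Big(-\frac1\ell\log Q_\ell\big(\psi_\ell(u_{t-\ell+1},\dots,u_t)\big)-R\Big)_+ .$$

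Then $0\le\eta_\ell\le\log 2k$, and eq. 3 gives $E\eta_\ell\to0$ as $\ell\to\infty$. The empty message costs at most $2/B$. A nonempty message occurs with probability at most $1/B$, and its cost is $3\log B-\log Q_{\ell_t}(\mu_t)$. Thus

$$E(\varphi_t-R\ell_t)_+\le\frac{2+3\log B}{B}+\sum_{\ell\le N}\ell p_\ell\,E\eta_\ell+\log(2k)\,E[\ell_t\,1_{t\text{ bad}}].$$

The sum tends to 0, because its weights add up to at most 1 and each single weight tends to 0. The last term tends to 0 by eq. 16.

**The second claim.** By eq. 16 it suffices to treat

$$X=\frac1J\sum_{j<J}\ell_{t-jm}\,1_{t-jm\text{ good}} .$$

The conditional mean $E[X\mid u]$ is $\bar p$ times the fraction of good times. It tends to 1 in mean.

Given $u$, two terms of the sum are independent unless both times are good and have a window in common. Every covariance is at most $N^2$. Since $m>N$, all windows of the earlier time end before all windows of the later one, so eq. 15 applies. Hence

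$$E\,\mathrm{Var}(X\mid u)\le\frac{N^2}J+N^2(N+1)^2e^{-Kh/2}.$$

For $J\ge B^5$ this tends to 0. None of the estimates depends on $t$ or $m$. QED.

## B: A front end with small norm (Lemma 2)

Put $K'=K+N+1$. The drives $f_{1,t}$ and $f_{2,t}$ are functions of the $K'$ inputs that end at time $t-2$. They are bounded by $C_B$, uniformly in $\chi$ and $m$.

**Exact interpolation.** Take a delay line $d^1_t=\theta(u_t)$ and $d^i_t=\theta(d^{i-1}_{t-1})$ for $2\le i\le K'$. Its state determines the last $K'$ inputs. Choose a linear functional $\tau$ that takes distinct values $\tau_1<\dots<\tau_p$ on its $p=k^{K'}$ possible states. Choose thresholds with

$$\vartheta_1<\tau_1<\vartheta_2<\dots<\vartheta_p<\tau_p,$$

and add $p$ hidden neurons with states $\theta\big(g\,(\tau(d_{t-1})-\vartheta_j)\big)$ at time $t$.

As $g\to\infty$, the matrix $\big(\theta(g(\tau_i-\vartheta_j))\big)_{ij}$ tends to the matrix with entries $+1$ for $i\ge j$ and $-1$ otherwise. That matrix is invertible, so one can fix a finite $g$ with an invertible matrix. Every function of $K'$ inputs is then a linear combination of the hidden neurons. For the two drives the coefficients are bounded by $C_B$. They reach the ring two steps after the last input, as required.

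**Reducing the norm.** Assign level $i$ to $d^i$, level $K'+1$ to the hidden neurons, and level $K'+2$ to the ring neurons 1 and 2. Every connection of the front end leads to a higher level.

Replace each neuron of level $i$ by $\nu^{K'+2-i}$ copies with the same bias and input weight. Let each copy receive the average over the copies of each of its predecessors, multiplied by the former weight. Without noise no activity changes.

A connection of weight $w$ from level $i$ to level $i'>i$ becomes a constant block of norm

$$|w|\,\nu^{-(i'-i)/2}\le|w|\,\nu^{-1/2}.$$

The number and the sizes of the former weights are bounded by $C_B$. So some integer $\nu$, depending only on $B$, $A$ and $D$, makes the total norm at most $1/B$. This fixes $n_B$.

**Noise.** The function $\theta$ is 1-Lipschitz, and depth, size and weights are bounded by $C_B$. Induction over the levels bounds the root mean square error of every neuron, and of both drives, by $C_B\varepsilon$. QED.

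## C: Weak contraction for any number of neurons (Lemma 4)

**(a)** As observed in [2], an increment of $\theta$ is largest on an interval centered at 0. Thus

$$|\theta(y)-\theta(y')|\le2\,\theta(|y-y'|/2).$$

Differentiating the partial fraction series of $\coth$ gives

$$\coth^2y=1+\frac1{y^2}-\sum_{j\ge1}\frac{2(j^2\pi^2-y^2)}{(j^2\pi^2+y^2)^2}\ge1+\frac1{y^2}-\sum_{j\ge1}\frac2{j^2\pi^2}=\frac1{y^2}+\frac23 .$$

So $\theta(y)^2\le f(y^2)$, where $f(q)=q/(1+2q/3)$ is concave and increasing. Let $q_t=\|x_t-y_t\|^2/(4n)$. Jensen's inequality over the neurons gives

$$q_{t+1}\le f\Big(\frac{\|W(x_t-y_t)\|^2}{4n}\Big)\le f(q_t).$$

Hence $1/q_{t+1}\ge1/q_t+2/3$ as long as $q_{t+1}>0$. It follows that $q_t\le3/(2t)$.

**(b)** Let $\xi$ be a standard Gaussian number. For every $z$, one has $|z+\varepsilon\xi|\ge\varepsilon$ with probability at least $P(\xi\ge1)>1/7$. In that case

$$\theta'(z+\varepsilon\xi)^2\le1-\tanh^2\varepsilon\le1-\varepsilon^2/2 .$$

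So $E\,\theta'(z+\varepsilon\xi)^2\le e^{-\varepsilon^2/14}$ for all $z$. Writing the increment as an integral and using the Cauchy–Schwarz inequality yields

$$E\big(\theta(z+\varepsilon\xi)-\theta(z'+\varepsilon\xi)\big)^2\le e^{-\varepsilon^2/14}(z-z')^2 .$$

Condition on the input and the current states, and sum over the neurons. QED.

## D: Layered delay lines (lower bounds in Theorem 2)

The architecture is the homogeneous chain of [10], here with gain 1. For $L\le n$, take $L$ layers of $d=\lfloor n/L\rfloor\ge n/(2L)$ neurons, and leave the other neurons unconnected. Each neuron of the first layer receives $u_t/\sqrt L$. Each neuron of a later layer receives the mean activity of the preceding layer. Then $s_{\max}\le1$.

Let $F(z)=E\,\theta(z+\varepsilon\xi)$. This function is odd and 1-Lipschitz, so it maps $[-L^{-1/2},L^{-1/2}]$ into itself. If a layer receives $z$, its mean activity is $F(z)$ plus a conditionally centered error of variance at most $\varepsilon^2/d$. By induction, the mean of layer $j$ at time 0 differs from $F^j(u_{1-j}/\sqrt L)$ by at most $L\varepsilon^2/d$ in mean square.

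By eq. 4 and Jensen's inequality, $F'(z)\ge e^{-z^2-\varepsilon^2}$. If $\Delta$ is the smallest distance between two letters, the values $F^j(u/\sqrt L)$ for different letters $u$ are therefore at least $\Delta L^{-1/2}e^{-1-L\varepsilon^2}$ apart. By Chebyshev's inequality, choosing the nearest value recovers each of the last $L$ inputs with error probability at most

$$\frac{8e^2}{\Delta^2}\cdot\frac{L^3\varepsilon^2}{n}\,e^{2L\varepsilon^2}. \tag{17}$$

Let $0<\eta\le1/4$ and $y=n\varepsilon^4$. In the three ranges of Theorem 2, let $L$ be the integer part of

$$\eta\,n,\qquad \eta\,(n/\varepsilon^2)^{1/3},\qquad \eta\,\varepsilon^{-2}(1+\log y),$$

respectively. In each case $L\le n$, and $L\to\infty$ as $n\to\infty$, uniformly in $\varepsilon$.

In the first two ranges, $L^3\varepsilon^2n^{-1}e^{2L\varepsilon^2}\le\eta^3e^{2\eta}$. In the third range $y\ge1$, and the same expression is at most $\eta^3(1+\log y)^3(e/y)^{1/2}$, which is bounded by a constant times $\eta^3$. So for a sufficiently small fixed $\eta$, eq. 17 is below $D$.

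This gives the lower bounds in the second and third ranges, and in the first range for bounded $b$. QED.
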